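# On the Emergence of Induction Heads: Two Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Induction heads let a transformer copy associations from its context. Musat et al. (2025) explain how they are learned in a two-layer model through two theorems: training never leaves a 19-dimensional subspace, and the three coordinates that form an induction head, trained alone, emerge in a fixed order after time $\Theta(N^2)$ on contexts of $N$ pairs. We give short, self-contained proofs of both. The first uses one identity for the loss under reflections and computes no gradients. The second replaces a three-phase analysis with one estimate and three integrations. It also gives the leading constants: the induction head emerges at time $cN^2+O(N)$, where $c=2\int_0^1e^{-v^2/2}\,dv\approx1.711$.

## 1 Introduction

Language models can use associations that they have seen only in their prompt, an ability called *in-context learning* (ICL; Brown et al., 2020). Olsson et al. (2022) link it to a two-layer circuit, the *induction head*, and Reddy (2024) describes the formation of this circuit with three phenomenological parameters.

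Musat et al. (2025) locate these parameters in the weights of a transformer. Their structure theorem reduces $28D^2$ weights to 19 numbers. Its proof follows a rotation of the data through the forward and backward passes, block by block, and uses four auxiliary propositions about matrices. A later extension to other tasks also goes through the backward pass (Musat et al., 2026). Their timing theorem is proved by differentiating a closed form of the loss and bounding the result in three successive regimes.

We show that neither the backward pass nor the regimes are needed. We make three contributions:

1. We prove the structure theorem **without computing a gradient** (§3.2). We transform the weights together with the data, a standard device in the study of symmetry (§5). Using only reflections, we then identify all weight blocks by one eigenvector argument.
2. We prove the timing theorem **in a single regime** (§3.3). One formula for the trajectory gives the order of emergence and all upper and lower bounds.
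3. The same argument gives the **leading constants** of the emergence times. It covers the standard causal mask as well as the strict mask used in the original proof.

The full proofs are in Appendices A and B. They use only linear algebra and calculus.

## 2 Transformers and Induction Heads

On a prompt $\ldots a\,b\ldots a$, an **induction head** predicts $b$. Its first layer writes each item into the position of the label that follows it. Its second layer matches the query against these stored items, and the output layer reads off the matched label. Below, the strengths of these three operations are $\alpha_3$, $\beta_2$ and $\gamma_3$.

## 3 Induction Heads in Simplified Transformers

### 3.1 Disentangled Transformer

The task, model and assumptions are those of Musat et al. (2025). Vectors are columns.

#### 3.1.1 Data Distribution

Let $D$ be even and let

$$M=\begin{bmatrix}0&I_{D/2}\\ I_{D/2}&0\end{bmatrix},\qquad\text{so that } M^\top=M,\quad M^2=I.$$

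An example consists of items $a_i$, labels $b_i$ and positional embeddings $p_i$ in $\mathbb R^D$, for $1\le i\le N$, and a query index $q$. The target is $y=b_q$. The input $X\in\mathbb R^{(2N+1)\times2D}$ has rows

$$X_{2i-1}=[\,a_i^\top\mid p_i^\top\,],\qquad X_{2i}=[\,b_i^\top\mid p_i^\top M\,],\qquad X_{2N+1}=[\,a_q^\top\mid 0\,].$$

#### 3.1.2 Architecture

The weights $W=(W^{(1)},W^{(2)},W^{(3)})$ have sizes $2D\times2D$, $4D\times4D$ and $8D\times D$. Each layer appends its output to the residual stream (Friedman et al., 2023):

$$H_1=\big[\,X\mid\sigma(XW^{(1)}X^\top)X\,\big],\qquad H_2=\big[\,H_1\mid\sigma(H_1W^{(2)}H_1^\top)H_1\,\big].$$

The prediction $\tilde y^\top$ is the last row of $H_2W^{(3)}$, and the loss is $\mathcal L(W;X,y)=\|y-\tilde y\|^2$.

Here $\sigma$ is the row-wise softmax with a causal mask. Under the *standard* mask, position $j$ sees the positions $k\le j$. Under the *strict* mask it sees $k<j$, and the first position retrieves zero. All results below hold for both masks.

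### 3.2 Training Dynamics

**Assumption 1. Zero Initialization.** Training starts at $W=0$.

**Assumption 2. Population Loss.** Each step is $W\leftarrow W-\lambda G(W)$, where $\lambda>0$ and $G(W)=\mathbb E[\nabla_W\mathcal L(W;X,y)]$. In particular, this expectation exists at each iterate.

**Assumption 3. Isotropic Data.** The joint law of $(\{a_i\},\{b_i\},\{p_i\},q)$ is unchanged when any orthogonal matrix is applied to all items and labels. It is also unchanged when any orthogonal matrix is applied to all positional embeddings.

**Theorem 1** (Musat et al., 2025). *Under Assumptions 1–3, at every step there are $\alpha\in\mathbb R^3$, $\beta\in\mathbb R^{12}$ and $\gamma\in\mathbb R^4$ such that*

$$W^{(1)}=\begin{bmatrix}\alpha_1I&0\\0&\alpha_2I+\alpha_3M\end{bmatrix},$$

$$W^{(2)}=\begin{bmatrix}\beta_1I&0&\beta_2I&0\\0&\beta_3I+\beta_4M&0&\beta_5I+\beta_6M\\ \beta_7I&0&\beta_8I&0\\0&\beta_9I+\beta_{10}M&0&\beta_{11}I+\beta_{12}M\end{bmatrix},$$

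$$W^{(3)}=[\,\gamma_1I\mid0\mid\gamma_2I\mid0\mid\gamma_3I\mid0\mid\gamma_4I\mid0\,]^\top.$$

*Proof Sketch.* Split $\mathbb R^{2D}$ into the token space and the two eigenspaces of $M$. A reflection along a vector in one of these spaces is a symmetry of training, so it commutes with every $2D\times2D$ block of the weights. That vector is therefore an eigenvector of the block. Hence each block is a scalar on each of the three spaces, which is the displayed structure. Appendix A has the full proof. ∎

### 3.3 Training Dynamics of Induction Heads

The second theorem has its own assumptions. From here on, $\alpha,\beta,\gamma$ stand for the scalars $\alpha_3,\beta_2,\gamma_3$.

**Assumption 4. Three-Parameter Model.** The weights have the form in Theorem 1, with the other 16 parameters held at zero.

**Assumption 5. Gradient Flow.** The parameters start at zero and follow $(\dot\alpha,\dot\beta,\dot\gamma)=-(\partial_\alpha\mathcal L,\partial_\beta\mathcal L,\partial_\gamma\mathcal L)$.

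**Assumption 6. Orthonormal Inputs.** The vectors $a_1,b_1,\ldots,a_N,b_N$ are orthonormal, and so are $p_1,Mp_1,\ldots,p_N,Mp_N$.

The original paper states orthogonality in words and uses it in this form, although its displayed list omits $a_i^\top b_j=0$ for $i\ne j$.

**Assumption 7. Query Last.** The query index is $q=N$.

**Definition 1. Emergence Times.** Let $T_\alpha=\inf\{t\ge0:\alpha(t)\ge\frac12\}$, and define $T_\beta$ and $T_\gamma$ likewise. Let $t_{\rm ICL}$ be the first time at which all three parameters are at least $\frac12$.

**Theorem 2.** *Let $\Phi(x)=\int_0^xe^{-v^2/2}\,dv$. Under Assumptions 4–7, as $N\to\infty$,*

$$T_\gamma=N\ln2+O(1),\qquad T_\beta=2\Phi(\tfrac12)N^2+O(N),\qquad T_\alpha=2\Phi(1)N^2+O(N).$$

*In particular, $T_\gamma=\Theta(N)$, $T_\beta=\Theta(N^2)$, $T_\alpha=\Theta(N^2)$, and $T_\gamma<T_\beta<T_\alpha$ for all large $N$.*

The last sentence is Theorem 2 of Musat et al. (2025).

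*Proof Sketch.* While the parameters are bounded, the second layer attends almost uniformly. To leading order, the flow is then

$$\dot\gamma=\frac{1-\gamma}{N},\qquad\dot\beta=\frac{\gamma e^\alpha}{2N^2},\qquad\dot\alpha=\beta\dot\beta.$$

Integrating gives $\gamma=1-e^{-t/N}$, $\alpha=\beta^2/2$ and $\Phi(\beta)=t/(2N^2)$, each up to $O(1/N)$. We then set each parameter to $\frac12$. Appendix B has the full proof. ∎

**Corollary 1.** *For large $N$, we have $t_{\rm ICL}=T_\alpha=2\Phi(1)N^2+O(N)$.*

## 4 Discussion

### 4.1 Why are there 19 parameters?

The attention matrices contain $1+4$ square blocks, and each block carries one scalar for each of three subspaces. The output matrix has four blocks with one scalar each. This gives $5\cdot3+4=19$.

### 4.2 Why does $\beta$ emerge before $\alpha$?

The quantity $\alpha-\beta^2/2$ is almost conserved. When $\beta$ reaches $\frac12$, at time about $0.960N^2$, the parameter $\alpha$ is only about $\frac18$. It reaches $\frac12$ when $\beta$ is about $1$, at time about $1.711N^2$.

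## 5 Related Work

**Induction Heads.** The closest work is Musat et al. (2025). The model, Theorem 1, the order and growth rates in Theorem 2, and the idea of exploiting isotropy are theirs. Our computation of the attention weights follows theirs for the strict mask. Musat et al. (2026) find invariant subspaces for a broader class of tasks with different symmetries, through a six-step proof with a backward pass and a commutant argument. We do not reprove that result. Gibson et al. (2026) use permutation symmetry to build a reduced model of induction head formation on Markov chains.

**Symmetry in Training.** It is classical that the gradient of an invariant function is tangent to the fixed set of a group of isometries (Palais, 1979). Nordenfors et al. (2023) apply this principle to networks trained on symmetric data, by moving the group action from the data to the weights. Ziyin (2023) derives constraints on learning from mirror symmetries of the loss. Appendix A.2 is an instance of this principle, and Appendix A.3 is a familiar elementary substitute for Schur's lemma. We prove both directly and claim only their application here.

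**Learning Kinetics.** The three-parameter view of an induction head is due to Reddy (2024). In an approximate analysis of a different minimal model, Nguyen and Reddy (2025) estimate the time to acquire ICL from essentially the planar system that our leading-order flow becomes at $\gamma=1$. Here we derive that system for the two-layer model and bound the error.

## 6 Conclusion

The 19-dimensional subspace consists of the weights fixed by a family of reflections. In the three-parameter model, the two attention parameters follow a parabola, and their travel time along it is a Gaussian integral. These two facts give both theorems of Musat et al. (2025).

## 7 Limitations

We keep the idealized setting of the original results. Theorem 1 does not say whether the subspace attracts nearby trajectories. Theorem 2 freezes the other 16 parameters and fixes the query position. Our estimates hold while the parameters are bounded, so they do not describe the later fall of the loss.

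## Appendix A. Weight Structure: Full Proof of Theorem 1

### A.1 Setup

Write $\mathbb R^{2D}=V_0\oplus V_+\oplus V_-$, where

$$V_0=\{(v,0):v\in\mathbb R^D\},\qquad V_\pm=\{(0,v):Mv=\pm v\}.$$

Take a unit vector $u$ in any one of these spaces and let $R=I-2uu^\top$. Then $R=\operatorname{diag}(E,F)$, where $E$ and $F$ are symmetric orthogonal $D\times D$ matrices. Moreover $FM=MF$, because $vv^\top$ commutes with $M$ whenever $Mv=\pm v$.

Therefore $(XR,Ey)$ is the example built from $Ea_i$, $Eb_i$, $Fp_i$ and $q$. By Assumption 3, it has the same law as $(X,y)$.

### A.2 Reflections Fix Every Iterate

Let $R_k$ be block diagonal with $k$ copies of $R$, and define

$$\rho W=\big(RW^{(1)}R,\;\;R_2W^{(2)}R_2,\;\;R_4W^{(3)}E\big).$$

The linear map $\rho$ is orthogonal for the Frobenius inner product.

Run the model with weights $\rho W$ on the input $XR$. The first-layer scores do not change, since

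$$(XR)(RW^{(1)}R)(XR)^\top=XW^{(1)}X^\top.$$

So $H_1$ becomes $H_1R_2$. By the same cancellation, $H_2$ becomes $H_2R_4$, and $\tilde y$ becomes $E\tilde y$. Thus

$$\mathcal L(\rho W;XR,Ey)=\mathcal L(W;X,y)\qquad\text{for all }W.\tag{1}$$

Since $\rho$ is orthogonal, differentiating (1) in $W$ gives $(\nabla\mathcal L)(\rho W;XR,Ey)=\rho\,\nabla\mathcal L(W;X,y)$. If $\rho W=W$, taking expectations gives $G(W)=\rho G(W)$, so $\rho$ also fixes $W-\lambda G(W)$. Training starts at zero, so $\rho$ fixes every iterate.

### A.3 Structure of the Blocks

Let $B$ be $W^{(1)}$ or one of the four $2D\times2D$ blocks of $W^{(2)}$. The equation $\rho W=W$ gives $RB=BR$. For each of the four $2D\times D$ blocks $C$ of $W^{(3)}$ it gives $RC=CE$, so the padded square matrix $B=[\,C\mid0\,]$ also satisfies $RB=BR$.

In all cases, $R(Bu)=BRu=-Bu$. Since $R$ negates only the multiples of $u$, the vector $u$ is an eigenvector of $B$.

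This holds for every unit vector $u$ in $V_0$, $V_+$ or $V_-$. Two independent vectors in the same space have the same eigenvalue, because their sum is also an eigenvector. So $B$ acts on the three spaces as scalars $c_0,c_+,c_-$, that is,

$$B=\begin{bmatrix}c_0I&0\\0&\frac{c_++c_-}{2}I+\frac{c_+-c_-}{2}M\end{bmatrix}.$$

This is the required form of $W^{(1)}$ and of the blocks of $W^{(2)}$. Its first $D$ columns give the required form of each block $C$ of $W^{(3)}$. ∎

## Appendix B. Tight Bound: Full Proof of Theorem 2

### B.1 Setup

Let $x_1,\ldots,x_{2N+1}$ be the tokens $a_1,b_1,\ldots,a_N,b_N,a_N$. Let $w_j$ be the total first-layer attention that position $j$ pays to the two copies of $a_N$. By orthonormality, the second-layer score from the query to position $j$ is $h_j=\beta w_j$. If $\pi$ is the masked softmax of these scores, then

$$\mathcal L=\|b_N-\gamma m\|^2,\qquad m=\sum_j\pi_jx_j.$$

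The first-layer score is $\alpha$ between positions $2i-1$ and $2i$, and zero otherwise. After masking, odd positions attend uniformly, while position $2i$ favors $2i-1$ by a factor $e^\alpha$. Hence $w_j=0$ for $j\le2N-2$, and the other values are:

| Mask | $w_{2N-1}$ | $w_{2N}$ | $w_{2N+1}$ |
|---|---|---|---|
| strict | $0$ | $e^\alpha/(e^\alpha+2N-2)$ | $1/(2N)$ |
| standard | $1/(2N-1)$ | $e^\alpha/(e^\alpha+2N-1)$ | $2/(2N+1)$ |

In particular, $\mathcal L$ is a smooth function of $(\alpha,\beta,\gamma)$, and it is the same function for every admissible input.

### B.2 Loss Gradient

We work in the cube $K=[-2,2]^3$. All implied constants are absolute.

On $K$, both $w_{2N}$ and $\partial_\alpha w_{2N}=w_{2N}(1-w_{2N})$ equal $e^\alpha/(2N)+O(N^{-2})$. Every $w_j$ and $h_j$ is $O(1/N)$, so $\pi_j=1/(2N)+O(N^{-2})$ at each visible position. The tokens are orthonormal apart from one repetition, so

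$$\langle m,x_j\rangle=O(1/N),\qquad\|m\|^2=\sum_j\pi_j^2+2\pi_{2N-1}\pi_{2N+1}=\frac1{2N}+O(N^{-2}).$$

The softmax derivative is $\partial m/\partial h_j=\pi_j(x_j-m)$, which gives

$$g_j:=-\frac{\partial\mathcal L}{\partial h_j}=2\gamma\pi_j\langle b_N-\gamma m,\;x_j-m\rangle=\frac\gamma N\,\mathbf 1_{j=2N}+O(N^{-2}).$$

At most three of the $w_j$ are nonzero, and only $w_{2N}$ depends on $\alpha$. Therefore, on $K$,

$$\begin{aligned}
\dot\gamma&=2\pi_{2N}-2\gamma\|m\|^2&&=\frac{1-\gamma}{N}+O(N^{-2}),\\
\dot\beta&=\textstyle\sum_jg_jw_j&&=\frac{\gamma e^\alpha}{2N^2}+O(N^{-3}),\\
\dot\alpha&=\beta\,g_{2N}\,\partial_\alpha w_{2N}&&=\frac{\beta\gamma e^\alpha}{2N^2}+O(N^{-3}).
\end{aligned}\tag{2}$$

### B.3 Training Trajectory

Let $t_{\max}=2\Phi(\frac32)N^2$. Let $t_*$ be the smaller of $t_{\max}$ and the first time, if any, at which the trajectory meets the boundary of $K$. The interval $[0,t_*]$ has length $O(N^2)$, and (2) holds throughout it. We integrate three times, starting from $\alpha=\beta=\gamma=0$.

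First, $\frac{d}{dt}\big[e^{t/N}(\gamma-1)\big]=e^{t/N}\,O(N^{-2})$, so

$$\gamma=1-e^{-t/N}+O(1/N).\tag{3}$$

Second, $\frac{d}{dt}\big[\alpha-\beta^2/2\big]=O(N^{-3})$, so

$$\alpha=\beta^2/2+O(1/N).\tag{4}$$

Third, by (2), (3) and (4),

$$\frac{d}{dt}\Phi(\beta)=\frac{\gamma\,e^{\alpha-\beta^2/2}}{2N^2}+O(N^{-3})=\frac{1-e^{-t/N}}{2N^2}+O(N^{-3}).$$

Since $\int_0^\infty e^{-t/N}dt=N$, this gives

$$\Phi(\beta)=\frac{t}{2N^2}+O(1/N).\tag{5}$$

Define $s=s(t)\in[0,\frac32]$ by $t=2\Phi(s)N^2$. As $\Phi'\ge e^{-2}$ on $[-2,2]$, equation (5) gives $\beta=s+O(1/N)$. Altogether,

$$(\alpha,\beta,\gamma)=\big(s^2/2,\;\;s,\;\;1-e^{-t/N}\big)+O(1/N).\tag{6}$$

The main term lies in $[0,\frac32]^3$. For large $N$, the trajectory is therefore still in the interior of $K$ at time $t_*$. Hence $t_*=t_{\max}$, and (6) holds on all of $[0,t_{\max}]$.

### B.4 Emergence Times

At time $t_{\max}$, equation (6) gives $(\alpha,\beta,\gamma)=(\frac98,\frac32,1)+O(1/N)$. For large $N$, all three parameters have thus emerged before $t_{\max}$. By continuity, each equals $\frac12$ at its emergence time. Substituting into (6),

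$$e^{-T_\gamma/N}=\tfrac12+O(1/N),\qquad s(T_\beta)=\tfrac12+O(1/N),\qquad s(T_\alpha)=1+O(1/N).$$

Taking logarithms in the first equation gives $T_\gamma=N\ln2+O(1)$. Since $t=2\Phi(s)N^2$ and $0<\Phi'\le1$, the other two give

$$T_\beta=2\Phi(\tfrac12)N^2+O(N),\qquad T_\alpha=2\Phi(1)N^2+O(N).$$

The order of emergence follows from $0<\Phi(\frac12)<\Phi(1)$. This proves Theorem 2.

Finally, $t_{\rm ICL}\ge T_\alpha$ by definition. At time $T_\alpha$, equation (6) shows that $\beta$ and $\gamma$ are both $1+O(1/N)$. So $t_{\rm ICL}=T_\alpha$ for large $N$, which proves Corollary 1. ∎
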